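\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\lH}{\underline{\mathcal H}}
\newcommand{\uH}{\overline{\mathcal H}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\textbf{Differential Games with Shocks: Isaacs Equations in $L^1$ for Multidimensional Scalar Balance Laws}}
\author{Claude}
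\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum differential games in which both players control the flux of a nonlinear scalar balance law on the $d$-dimensional torus, coupled to an ODE as in the vaccination game of Garavello, Rossi and Sylla. The flux is asymptotically linear in the unknown and needs no convexity. The data are nonnegative and merely integrable.

Using convex entropies as test functions, we define viscosity solutions of the two Hamilton--Jacobi--Isaacs equations in $L^1$, and we prove that the lower and upper values are their only bounded solutions. The game has a value under the Isaacs condition. This condition is also necessary if the value is to survive every state-dependent change of the running cost.

The comparison principle is deduced from uniqueness of measure-valued entropy solutions by an abstract theorem, which has a converse in the absence of controls. An example for the Burgers equation shows that uniqueness fails if one tests only at $H^1$ states, or uses the $L^2$ norm as the only nonlinear entropy.
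\end{abstract}

\section{Introduction}

We consider a two-person zero-sum game with controls $u_1,u_2$, whose state solves
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
\partial_tS+\dv\big[g(\xi,S,u_1,u_2)\big]&=-\big(f(\xi,u_1,u_2)+\alpha(I)\big)S, && t>0,\ \xi\in\T^d,\\
\dot I&=-\beta I+\alpha(I)\int_{\T^d}S\dd\xi, && t>0 .
\end{aligned}\right.
\end{equation}
Garavello, Rossi and Sylla \cite{GRS} introduced this game on an interval, with a flux linear in $S$. There $S$ is the density of susceptibles with attitude $\xi$ towards vaccination, $I$ counts the infected, and a health authority competes with an anti-vaccine movement to shift the attitudes. A nonlinear flux can describe saturation or peer pressure, and $d>1$ allows several traits. For $f=\alpha=0$ the first equation is a scalar conservation law with two controls in the flux.

It is proved in \cite{GRS} that the lower and upper values solve two Hamilton--Jacobi--Isaacs equations. The authors point out two difficulties. The density belongs naturally to $L^1$, but for lack of a good duality the equations are posed on $H^1$ with the $L^2$ pairing. Moreover no uniqueness theorem is available, so that the equality of the two values is left open. A nonlinear flux makes both difficulties worse. Shocks drive the state out of $H^1$, and the Isaacs equation has to tell the entropy solution from the other weak solutions.

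We resolve both difficulties for \eqref{eq:sys} in any dimension. Our assumption on the flux is that $\partial_Sg$ and its $\xi$-gradient are continuous up to $S=+\infty$. We assume no genuine nonlinearity, and no bound on the supremum or the total variation of the data.
\begin{itemize}
\item With increasing functions of convex entropies as test functions, each value is the only bounded viscosity solution of its Isaacs equation on the set of nonnegative $L^1$ states with bounded total population. The comparison principle needs no continuity of the sub- and supersolutions (Theorem~\ref{th:main}).
\item The game has a value if the Isaacs condition holds at smooth states. Conversely, that condition follows if the game has a value after every bounded continuous function of the state is added to the running cost (Theorem~\ref{th:value}).
\item The notion of solution has to change when shocks appear. For the Burgers equation, the definition of \cite{GRS} and one modelled on \cite{CL4} both admit two bounded Lipschitz solutions (Proposition~\ref{pr:burgers}).
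\end{itemize}
The vaccination game of \cite{GRS} is included whenever the $\xi$-derivative of its velocity is jointly continuous (Remark~\ref{rm:GRS}). We do not treat strongly coupled hyperbolic systems, inflow boundaries, or fluxes that depend on $I$.

The comparison proof uses no smooth norm and no duality. From a subsolution we build a strategy, together with an auxiliary curve that satisfies the entropy inequalities approximately. In the limit this curve is a measure-valued entropy solution, and by uniqueness it is the true trajectory. The argument applies to any evolution described by a family of entropy inequalities that is well posed in a compactification of the state space (Theorem~\ref{th:abstract}). Without controls, comparison is in fact equivalent to uniqueness of such generalized solutions (Theorem~\ref{th:converse}).

The viscosity approach to differential games goes back to \cite{ES}; see also \cite{BCD}. The infinite-dimensional theory of \cite{CL1} requires the Radon--Nikod\'ym property, which $L^1$ lacks. Unbounded terms are treated in \cite{CL4,Tat}, and games with monotone operators in \cite{KSS,BGK}. In these works the controls do not act on the unbounded operator. Games in which the controls move a mass are studied in \cite{BCM,MB}, with uniqueness results, but their velocities do not depend on the local density and no shocks form. For controlled entropy solutions there are necessary optimality conditions \cite{BM,Ulb}, and functional Hamilton--Jacobi equations for some control problems for conservation laws are derived in \cite{LLO}. We know of no published comparison principle for Isaacs equations of entropy solutions.

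Several ideas below are borrowed. Testing at approximate extrema follows Feng and Kurtz \cite{FK}. The auxiliary curve is a guide in the sense of Krasovskii and Subbotin \cite{KS}, steered by a quadratic envelope as in \cite{CLS}. The link between viscosity inequalities and trajectories is due to Subbotin \cite{Sub}, and comparison is used to prove uniqueness of Markov evolutions in \cite{CK}. Our uniqueness proof for \eqref{eq:sys} adapts Kruzhkov's doubling of variables \cite{Kru} and its measure-valued versions \cite{DiP,Sze}, in a compactification of the type introduced in \cite{DM}.

Section~\ref{sec:frame} contains the definitions and the statements. The proofs are in Section~\ref{sec:proofs}.

\section{General framework}\label{sec:frame}

Throughout, $\R^+=[0,\infty)$, $\T^d=\R^d/\mathbb Z^d$, and $[0,\infty]$ is the one-point compactification of $\R^+$.

\subsection{Basic definitions and assumptions}

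The players choose their actions in compact metric spaces $A_1$ and $A_2$. We write $a=(u_1,u_2)\in A=A_1\times A_2$, and $\cU_i$ for the set of Borel maps $\R^+\to A_i$. A \emph{relaxed control} is a Borel map $t\mapsto\nu_t$ into the probability measures on $A$. An ordinary control $a(\cdot)$ is identified with $\delta_{a(\cdot)}$.

Fix $\beta\ge0$ and $\theta,N>0$. The state space, with the metric of $L^1\times\R$, is
\[
X=\Big\{Y=(S,I)\in L^1(\T^d;\R^+)\times\R^+ : \int_{\T^d}S\dd\xi+I\le N\Big\}.
\]
We make the following assumptions.
\begin{description}
\item[($\alpha$)] $\alpha:\R^+\to\R^+$ is Lipschitz and $\alpha(0)=0$.
\item[(F)] $f\in C(\T^d\times A;\R^+)$.
\item[(G)] $g(\xi,s,a)=\int_0^sc(\xi,r,a)\dd r$, where $c$ takes values in $\R^d$, and $c$ and $\nabla_\xi c$ are continuous on $\T^d\times[0,\infty]\times A$.
\item[(L)] The running cost $\ell:X\times A\to\R$ is bounded and continuous.
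\end{description}

Let $\cP$ be the Banach space of functions $p$ such that $p$ and $\nabla_\xi p$ are continuous on $\T^d\times[0,\infty]$. Given $p\in\cP$ nondecreasing in $s$ and $q\in C^1([0,N])$, we define the \emph{entropy} $E$ and its \emph{production} $L_E$ by
\begin{align}
E(Y)&=\int_{\T^d}\int_0^{S(\xi)}p(\xi,r)\dd r\dd\xi+q(I),\notag\\
L_E(Y,a)&=\int_{\T^d}\Big[\int_0^{S(\xi)}\dv_\xi(pc)(\xi,r,a)\dd r-p(\xi,S)\big((\dv_\xi g)(\xi,S,a)+(f+\alpha(I))S\big)\Big]\dd\xi\notag\\
&\quad+q'(I)\Big(\alpha(I)\int_{\T^d}S\dd\xi-\beta I\Big).\label{eq:L}
\end{align}
Here $\dv_\xi$ acts only on the explicit variable $\xi$, so $L_E$ involves no derivative of $S$. If $S$ and $p$ are smooth, an integration by parts gives
\begin{equation}\label{eq:Lsmooth}
L_E(Y,a)=-\int_{\T^d}p(\xi,S)\big(\dv[g(\xi,S,a)]+(f+\alpha(I))S\big)\dd\xi+q'(I)\Big(\alpha(I)\int_{\T^d}S\dd\xi-\beta I\Big).
\end{equation}
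We call $E$ \emph{linear} if $p=p(\xi)$ and $q$ is linear. In that case $-E$ is an entropy too.

\begin{definition}
An \emph{entropy solution} of \eqref{eq:sys} with relaxed control $\nu$ is a curve $Y\in C(\R^+;X)$ such that, for all entropies $E$ and all $0\le t_1\le t_2$,
\begin{equation}\label{eq:ent}
E(Y(t_2))\le E(Y(t_1))+\int_{t_1}^{t_2}\!\!\int_AL_E(Y(t),a)\,\nu_t(\mathrm da)\dd t .
\end{equation}
\end{definition}

These are Kruzhkov's inequalities, together with the ODE. By Proposition~\ref{pr:W}, every datum $Y_o\in X$ and every relaxed control determine exactly one entropy solution. The first player minimizes, and the second maximizes,
\[
\cF(Y_o,u_1,u_2)=\int_0^\infty e^{-\theta t}\ell\big(Y(t),u_1(t),u_2(t)\big)\dd t .
\]
A map $\cS_1:\cU_2\to\cU_1$ is a \emph{non-anticipating strategy} if, for every $t$, controls that agree a.e.\ on $[0,t]$ have images that agree a.e.\ on $[0,t]$. It is \emph{sampled} if, for some $\tau>0$, its output is constant on each $[k\tau,(k+1)\tau)$ and is determined there by the opponent's control on $[0,k\tau)$. The same terms apply to $\cS_2:\cU_1\to\cU_2$. The lower and upper values, taken over non-anticipating strategies, are
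\[
V(Y_o)=\inf_{\cS_1}\sup_{u_2}\cF(Y_o,\cS_1(u_2),u_2),\qquad
U(Y_o)=\sup_{\cS_2}\inf_{u_1}\cF(Y_o,u_1,\cS_2(u_1)).
\]

A \emph{test function} is $\Phi=\chi(E_1,\dots,E_m)$, where the $E_i$ are entropies and $\chi\in C^1(\R^m)$ is nondecreasing in each variable. We set $L_\Phi=\sum_i\partial_i\chi(E_1,\dots,E_m)L_{E_i}$ and
\[
\cH(Y,\pm\Phi,a)=\mp L_\Phi(Y,a)-\ell(Y,a),\qquad
\lH=\min_{u_2}\max_{u_1}\cH,\qquad \uH=\max_{u_1}\min_{u_2}\cH .
\]
By \eqref{eq:Lsmooth}, for smooth states and a linear flux these are the Hamiltonians of \cite{GRS}.

\begin{definition}\label{def:visc}
Let $H$ be $\lH$ or $\uH$, and let $W:X\to\R$ be bounded. We say that $W$ is a \emph{viscosity subsolution} of $\theta W+H=0$ if, for every test function $\Phi$ and every $\eps>0$, some $Y\in X$ satisfies
\[
(W-\Phi)(Y)>\sup_X(W-\Phi)-\eps,\qquad \theta W(Y)+H(Y,\Phi)<\eps .
\]
It is a \emph{viscosity supersolution} if, for every $\Phi$ and $\eps$, some $Y\in X$ satisfies
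\[
(W+\Phi)(Y)<\inf_X(W+\Phi)+\eps,\qquad \theta W(Y)+H(Y,-\Phi)>-\eps .
\]
It is a \emph{viscosity solution} if it is both. The choices $H=\lH$ and $H=\uH$ give the \emph{lower} and the \emph{upper} equation.
\end{definition}

Approximate extrema are used because exact ones need not exist in $L^1$. On a compact state space, a semicontinuous sub- or supersolution in the usual pointwise sense is also one in the sense above. The values satisfy the pointwise inequalities as well (Lemma~\ref{lm:values}).

\subsection{Analytical results}

\begin{theorem}\label{th:main}
Assume \textup{($\alpha$), (F), (G), (L)}. Then $V$ and $U$ are continuous on $X$, $V\le U$, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $V$ is a viscosity solution of the lower equation. Every subsolution $W_1$ and every supersolution $W_2$ of that equation satisfy $W_1\le V\le W_2$. In particular $V$ is its only viscosity solution.
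\item The same is true of $U$ and the upper equation.
\item For all $Y_o\in X$ and $\eps>0$ there are sampled strategies $\cS_1,\cS_2$ such that, for all $u_1,u_2$,
\[
\cF(Y_o,u_1,\cS_2(u_1))\ge V(Y_o)-\eps,\qquad \cF(Y_o,\cS_1(u_2),u_2)\le U(Y_o)+\eps .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:value}
Under the same assumptions, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $Y=(S,I)\in X$ with $S$ smooth and every $p\in C^\infty(\T^d)$, the function
\[
a\longmapsto\int_{\T^d}\big(\nabla p\cdot g(\xi,S,a)-p\,f(\xi,a)S\big)\dd\xi+\ell(Y,a)
\]
satisfies $\min_{u_1}\max_{u_2}=\max_{u_2}\min_{u_1}$.
\item For every bounded continuous $k:X\to\R$, the game with running cost $\ell+k$ has $V=U$ on $X$.
\end{enumerate}
\end{theorem}

Condition (a) is the Isaacs condition. It holds, for instance, if each of $g,f,\ell$ is the sum of a term without $u_1$ and a term without $u_2$. Under (a) the game has a value, and Theorem~\ref{th:main}(iii) provides approximate saddle points in sampled strategies.

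\begin{remark}\label{rm:GRS}
Both theorems hold, with the same proofs, on any closed subset of $X$ that is invariant under all controls and in which the smooth states are dense.

This covers a one-dimensional flux given on $[0,1]$ with $c=0$ at both endpoints. Extend $c$ oddly and $f$ evenly to $\R/2\mathbb Z$, and put $\psi=\mathbf 1_{[1,2]}\sin^2(\pi\xi)$. Then $|\psi'g|\le C\psi s$. By \eqref{eq:ent} for the linear entropy $\int\psi S$ and Gronwall's lemma, the states that vanish on $(1,2)$ form an invariant set.

Taking $g=b(\xi,a)s$ gives the game of \cite{GRS}, provided $\partial_\xi b$ is jointly continuous. This proviso and condition (a) both hold for its cost functional under its control-affine hypothesis (G-1).
\end{remark}

Theorem~\ref{th:main} is an instance of a general principle. An \emph{entropy structure} consists of a compact metric space $K$ and a family $\cE$ of pairs $(E,L_E)\in C(K)\times C(K\times A)$ such that the functions $E$ separate the points of $K$. A \emph{generalized solution} with datum $Y_o$ and relaxed control $\nu$ is a Borel map $Y:\R^+\to K$ with $Y(0)=Y_o$ that satisfies \eqref{eq:ent} for all pairs in $\cE$ and all $t_1\le t_2$. For a subset $X\subset K$, consider the following well-posedness property.
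\begin{description}
\item[(W)] For every $Y_o\in X$ and every relaxed control there is exactly one generalized solution. It is continuous and takes its values in $X$.
\end{description}
Values, test functions and viscosity solutions on $X$ are defined as before.

\begin{theorem}\label{th:abstract}
For any entropy structure, \textup{(W)} and \textup{(L)} imply all the conclusions of Theorem~\ref{th:main}. If moreover $\lH(Y,\Phi)=\uH(Y,\Phi)$ for all $Y\in X$ and all test functions $\Phi$, then $V=U$.
\end{theorem}

The uniqueness assumption cannot be dispensed with.

\begin{theorem}\label{th:converse}
Let $A$ be a single point, let $X=K$, and suppose that every point is the datum of at least one generalized solution. For $\ell\in C(K)$ and $\theta>0$, let $W^+(Y_o)$ and $W^-(Y_o)$ be the supremum and the infimum of $\int_0^\infty e^{-\theta t}\ell(Y(t))\dd t$ over the generalized solutions with datum $Y_o$. Then $W^+$ is the largest subsolution and $W^-$ is the smallest supersolution.

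Consequently, comparison holds at $Y_o$ for all $\ell$ and $\theta$ if and only if all generalized solutions with datum $Y_o$ agree for a.e.\ $t$.
\end{theorem}

Finally, we show that two more familiar definitions fail in the presence of shocks. Let $\mathbf H$ be the space of mean-zero functions in $L^2(\T)$, and let $P_t$ be the entropy semigroup of $\partial_tS+\partial_\xi(S^2/2)=0$ on $\mathbf H$. Let $m(S)$ be the oscillation of a primitive of $S$. Take $\theta=1$, no controls, and
\[
\ell(S)=\arctan m(S),\qquad V(S)=\int_0^\infty e^{-t}\ell(P_tS)\dd t .
\]
The equation $W+\langle\partial_\xi(S^2/2),\nabla W\rangle-\ell=0$ can be read in two ways.
\begin{description}
\item[(A)] As in \cite{GRS}. For $\varphi\in C^1(\mathbf H)$, at every local maximum (minimum) $S$ of $W-\varphi$ on $H^1\cap\mathbf H$, the quantity $W(S)+\langle S\partial_\xi S,\nabla\varphi(S)\rangle-\ell(S)$ is nonpositive (nonnegative).
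\item[(B)] On the model of \cite{CL4}. Let $\Phi(S)=\varphi(S)+\gamma(\|S\|_2^2)$, where $\gamma\in C^1$ is nondecreasing, $\varphi\in C^1(\mathbf H)$, and $\nabla\varphi$ is continuous from $\mathbf H$ to $C^1(\T)$. Put $L_\Phi(S)=\frac12\int S^2\,\partial_\xi\nabla\varphi(S)\dd\xi$. Then $W-L_\Phi-\ell\le0$ at the local maxima of $W-\Phi$ on $\mathbf H$, and $W+L_\Phi-\ell\ge0$ at the local minima of $W+\Phi$.
\end{description}

\begin{proposition}\label{pr:burgers}
The functions $V$ and $\ell$ are bounded and Lipschitz on $\mathbf H$, and both are solutions in each of the senses \textup{(A)} and \textup{(B)}. However, $V(S)<\ell(S)$ for every $S\ne0$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Entropy structures}

We write $\nu^n\to\nu$ if $\int_0^T\!\int_A\phi\dd\nu^n_t\dd t\to\int_0^T\!\int_A\phi\dd\nu_t\dd t$ for all $T$ and all bounded $\phi(t,a)$ that are Borel in $t$ and continuous in $a$. For this convergence the relaxed controls are sequentially compact, and the piecewise constant ordinary controls are dense \cite[Chapter IV]{War}.

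The family $\cE$ is separable in $C(K)\times C(K\times A)$, and every dense subfamily generates the topology of $K$. Along a generalized solution, $E(Y(t))-t\|L_E\|_\infty$ is nonincreasing. Hence $Y$ has one-sided limits and is continuous outside a countable set.

\begin{lemma}\label{lm:compact}
Let $Y_o\in K$, let $Y_n:\R^+\to K$ be Borel curves, and let $\nu^n$ be relaxed controls. Suppose that for every pair in a dense subfamily of $\cE$ and every $T$ there are numbers $e_n\to0$ such that
\begin{itemize}
\item $E(Y_n(0))\le E(Y_o)+e_n$;
\item $(Y_n,\nu^n)$ satisfies \eqref{eq:ent} up to the error $e_n$ whenever $t_1\le t_2\le T$.
\end{itemize}
Then, along a subsequence, $\nu^n\to\nu$ and $Y_n(t)\to Y(t)$ for every $t>0$, where $Y$ is a generalized solution with datum $Y_o$ and control $\nu$. If $Y$ is continuous, the convergence is locally uniform on $\R^+$.
\end{lemma}

\begin{proof}
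We may take the subfamily countable. On $[0,T]$, the function $E(Y_n(t))-t\|L_E\|_\infty$ is within $e_n$ of its running infimum, which is nonincreasing. Helly's theorem and a diagonal argument give a subsequence along which $\nu^n\to\nu$ and $Y_n(t)$ converges to some $Y(t)$ for every $t\ge0$.

Then $L_E(Y_n(t),\cdot)\to L_E(Y(t),\cdot)$ uniformly on $A$, so \eqref{eq:ent} passes to the limit. By density it holds for all of $\cE$. Since $E(Y(0))\le E(Y_o)$, it remains true when we redefine $Y(0)=Y_o$.

If the resulting curve is continuous, then $E(Y_o)=E(Y(0+))\le\lim E(Y_n(0))\le E(Y_o)$, so there is convergence at $t=0$ too. Monotone functions that converge pointwise to a continuous function converge locally uniformly.
\end{proof}

Under (W) the lemma has two consequences.
\begin{itemize}
\item The solutions with a given datum $Y_o\in X$ form a compact subset of $C([0,T];X)$. They are therefore equicontinuous and stay in a compact subset of $X$ up to time $T$.
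\item Solutions depend continuously on the datum in $X$, locally uniformly in time and uniformly in the control. So $V$ and $U$ are continuous under (L).
\end{itemize}

We shall also use a symmetry. Exchange the players and replace $\ell$ by $-\ell$. The new game has lower value $-U$ and upper value $-V$. A function $W$ is a supersolution of the lower (upper) equation exactly when $-W$ is a subsolution of the upper (lower) equation of the new game. Hence it suffices to treat subsolutions.

\begin{lemma}\label{lm:values}
Under \textup{(W)} and \textup{(L)}, $V$ is a subsolution of the lower equation and $U$ of the upper one. The inequality $\theta W+H(\cdot,\Phi)\le0$ also holds at every local maximum of $W-\Phi$, for $(W,H)=(V,\lH)$ and $(U,\uH)$.
\end{lemma}

\begin{proof}
We use the dynamic programming principle
\[
V(Y_o)=\inf_{\cS_1}\sup_{u_2}\Big\{\int_0^\tau e^{-\theta t}\ell\dd t+e^{-\theta\tau}V(Y(\tau))\Big\}
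\]
and its analogue for $U$; see \cite[Chapter VIII]{BCD} or \cite{GRS}. Its proof uses only the boundedness of $\ell$ and the fact that solutions can be restricted and concatenated.

Suppose the subsolution property fails for some $\Phi$ and $\eps$. Put $M=\sup(W-\Phi)$. Then $\theta W+H(\cdot,\Phi)\ge\eps$ on the set $B=\{W-\Phi>M-\eps\}$. Choose $Y_0$ with $(W-\Phi)(Y_0)>M-\eps/4$, and let $\tau=1/n$.

Assume that $Y_k\in B$ is reached from $Y_0$ at time $k\tau<1$. There is a finite-valued Borel map $R:A_2\to A_1$, constant if $H=\uH$, such that
\[
(L_\Phi+\ell)(Y_k,R(u_2),u_2)\le\theta W(Y_k)-\tfrac34\eps\qquad\text{for all }u_2\in A_2 .
\]
If $W=V$, apply dynamic programming with the strategy $u_2\mapsto R\circ u_2$. If $W=U$, play the constant $R$ against a nearly optimal strategy of the second player. In both cases we obtain a control $a=(R(u_2),u_2)$ that steers $Y_k$ to a point $Y_{k+1}$ in time $\tau$, with
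\[
W(Y_k)\le\int_0^\tau e^{-\theta t}\ell(Y(t),a(t))\dd t+e^{-\theta\tau}W(Y_{k+1})+\tau^2 .
\]
The solutions issuing from $Y_0$ are equicontinuous and have relatively compact range in $X$. Using \eqref{eq:ent} and the monotonicity of $\chi$ for the second line, we get
\begin{align*}
W(Y_{k+1})&\ge W(Y_k)+\theta\tau W(Y_k)-\int_0^\tau\ell(Y_k,a(t))\dd t-o(\tau),\\
\Phi(Y_{k+1})&\le\Phi(Y_k)+\int_0^\tau L_\Phi(Y_k,a(t))\dd t+o(\tau),
\end{align*}
uniformly in $k$ and in the controls.

For $n$ large, $W-\Phi$ therefore increases by at least $\eps\tau/2$ at each step, and in particular $Y_{k+1}\in B$. After $n$ steps it exceeds $M$, which is absurd. The first step alone proves the assertion about local maxima.
\end{proof}

The next lemma is the core of the comparison principle. It does not use (W).

\begin{lemma}\label{lm:guide}
Assume \textup{(L)}. Let $W$ be a subsolution of $\theta W+H=0$ on $X\subset K$, and let $Y_o\in X$. There are non-anticipating strategies $\cS_2^n$, sampled if $H=\lH$, with the following property. For any $u_1^n\in\cU_1$, put $a^n=(u_1^n,\cS^n_2(u_1^n))$. Then there are curves $Z_n:\R^+\to X$ such that $(Z_n,a^n)$ satisfies the hypotheses of Lemma~\ref{lm:compact} and
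\begin{equation}\label{eq:guidecost}
W(Y_o)\le\liminf_{n\to\infty}\int_0^\infty e^{-\theta t}\ell(Z_n(t),a^n(t))\dd t .
\end{equation}
\end{lemma}

\begin{proof}
Call \emph{response} a finite-valued Borel map $R:A_1\to A_2$, required to be constant if $H=\lH$. In both cases
\[
-H(Y,\Phi)=\sup_R\inf_{u_1}\,(L_\Phi+\ell)(Y,u_1,R(u_1)).
\]
Let $(E_i,L_i)_{i\ge1}$ be dense in $\cE$. Fix $n$, write $\mathbf E=(E_1,\dots,E_n)$ and $\mathbf L=(L_1,\dots,L_n)$, and put $M_n=\sup|\mathbf L|$. Choose $\tau=\tau_n>0$ with $n(1+M_n^2)\tau_n\to0$.

\textbf{Step 1: the strategy.} For $y\in\R^n$ define
\[
\Phi_y(Y)=\frac n2\big|(\mathbf E(Y)-y)^+\big|^2,\qquad w(y)=\sup_X(W-\Phi_y),
\]
where the positive part is taken componentwise. Each $\Phi_y$ is a test function. By Definition~\ref{def:visc} we can attach to each $y$ a point $Z\in X$ and a response $R$ such that, with $z=(\mathbf E(Z)-y)^+$,
\begin{align}
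W(Z)-\tfrac n2|z|^2&\ge w(y)-\tau^2,\label{eq:near}\\
\theta W(Z)&\le(n\,z\cdot\mathbf L+\ell)(Z,u_1,R(u_1))+\tau^2\qquad\text{for all }u_1\in A_1.\label{eq:ham}
\end{align}
Start from $y_0=\mathbf E(Y_o)$. Given $y_k$, let $Z^k,R_k,z_k$ be the objects attached to it. On $J_k=[k\tau,(k+1)\tau)$ play $u_2(t)=R_k(u_1(t))$, and set
\begin{equation}\label{eq:update}
b_k=\int_{J_k}\mathbf L(Z^k,a(t))\dd t,\qquad y_{k+1}=\mathbf E(Z^k)-z_k+b_k .
\end{equation}
This defines $\cS_2^n$. Let $Z_n=Z^k$ on $J_k$.

\textbf{Step 2: the cost.} Write $w_k=w(y_k)$. Using $Z^k$ as a competitor in the definition of $w_{k+1}$ gives
\[
w_{k+1}\ge W(Z^k)-\tfrac n2|z_k-b_k|^2\ge W(Z^k)-\tfrac n2|z_k|^2+n\,z_k\cdot b_k-\tfrac n2M_n^2\tau^2 .
\]
Now apply \eqref{eq:near}, integrate \eqref{eq:ham} over $J_k$, and use $W(Z^k)\ge w_k-\tau^2$. We obtain
\begin{equation}\label{eq:rec}
w_{k+1}\ge(1+\theta\tau)w_k-\int_{J_k}\ell(Z^k,a(t))\dd t-\tau\delta_n ,
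\end{equation}
where $\delta_n\to0$ does not depend on $k$ or on the controls. Moreover $w_0\ge W(Y_o)$ and $w_k\le\|W\|_\infty$. Dividing by $(1+\theta\tau)^{k+1}$ and summing over all $k$ yields
\[
W(Y_o)\le\sum_{k\ge0}(1+\theta\tau)^{-k-1}\int_{J_k}\ell(Z^k,a(t))\dd t+\frac{\delta_n}\theta .
\]
The weights converge to $e^{-\theta t}$ in $L^1(\R^+)$, so \eqref{eq:guidecost} follows.

\textbf{Step 3: the entropy inequalities.} By \eqref{eq:rec}, $w_k\ge-C_T$ for $k\tau\le T$, with $C_T$ independent of $n$. Then \eqref{eq:near} gives $|z_k|\le C_T'/\sqrt n$.

Observe that $\mathbf E(Z^k)-z_k=\min\{y_k,\mathbf E(Z^k)\}\le y_k$ componentwise. By \eqref{eq:update},
\[
\mathbf E(Z^{k+1})-z_{k+1}\le\mathbf E(Z^k)-z_k+b_k .
\]
Hence, for $k\le l\le T/\tau$,
\[
\mathbf E(Z^l)\le\mathbf E(Z^k)+\sum_{j=k}^{l-1}b_j+z_l,\qquad \mathbf E(Z^0)\le\mathbf E(Y_o)+z_0 .
\]
For fixed $i$ and $n\ge i$, these are the hypotheses of Lemma~\ref{lm:compact} with $e_n=C_T'/\sqrt n+2\tau_n\|L_i\|_\infty$.
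\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:abstract}]
Continuity was noted above. By Lemma~\ref{lm:values} and symmetry, $V$ and $U$ are solutions of their equations.

Let $W$ be a subsolution, and take $\cS_2^n$ from Lemma~\ref{lm:guide}. We claim that
\begin{equation}\label{eq:guar}
\liminf_{n\to\infty}\ \inf_{u_1}\cF(Y_o,u_1,\cS_2^n(u_1))\ge W(Y_o).
\end{equation}
Take any $u_1^n$, and let $Y_n$ be the true solution with datum $Y_o$ and control $a^n$. Every subsequence has a further subsequence along which $a^n\to\nu$. By Lemma~\ref{lm:compact} and (W), both $Y_n$ and $Z_n$ then converge locally uniformly to the unique solution $Y$ with control $\nu$. As $Y$ is a continuous curve in $X$, we have $\ell(Z_n,a^n)-\ell(Y_n,a^n)\to0$ locally uniformly. So \eqref{eq:guidecost} implies \eqref{eq:guar}.

For the upper equation, \eqref{eq:guar} gives $W\le U$ at once. For the lower equation, $\cS_2^n$ is sampled. Given any non-anticipating $\cS_1$, induction over the intervals $J_k$ produces a control $u_2$ with $u_2=\cS_2^n(\cS_1(u_2))$. Thus
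\[
\sup_{u_2}\cF(Y_o,\cS_1(u_2),u_2)\ge\inf_{u_1}\cF(Y_o,u_1,\cS_2^n(u_1)),
\]
and $W\le V$. The inequalities for supersolutions follow by symmetry. Taking $W=V$ in \eqref{eq:guar} gives the first half of (iii), and symmetry gives the second.

Since $\uH\le\lH$, the function $V$ is a subsolution of the upper equation, so $V\le U$. If $\lH(\cdot,\Phi)=\uH(\cdot,\Phi)$ for all $\Phi$, then $U$ is a subsolution of the lower equation, so $U\le V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
By Lemmas~\ref{lm:guide} and~\ref{lm:compact} and dominated convergence, every subsolution is at most $W^+$. Lemma~\ref{lm:compact} also shows that $W^+$ is upper semicontinuous and that the supremum defining it is attained.

Let $Y_o$ maximize $W^+-\Phi$, let $Y$ be an optimal generalized solution with datum $Y_o$, and put $Y_1=Y(0+)$. Replacing $Y(0)$ by $Y_1$ gives a generalized solution with the same cost. Hence $W^+(Y_1)\ge W^+(Y_o)$, while $\Phi(Y_1)\le\Phi(Y_o)$. By maximality both are equalities. So $Y_1$ is a maximum point too, and the modified curve is optimal for $Y_1$ and continuous at $0$. Therefore
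\[
t(\theta W^+-\ell)(Y_1)-o(t)\le W^+(Y(t))-W^+(Y_1)\le\Phi(Y(t))-\Phi(Y_1)\le tL_\Phi(Y_1)+o(t),
\]
and $W^+$ is a subsolution. The statement on $W^-$ follows by symmetry.

Thus comparison holds at $Y_o$ exactly when $W^+(Y_o)=W^-(Y_o)$. If this is so for all $\ell$ and $\theta$, then any two generalized solutions with datum $Y_o$ give the same Laplace transform to each $E_i(Y(\cdot))$, and so they agree a.e. The converse is clear.
\end{proof}

\subsection{The mixed system}

We now embed \eqref{eq:sys} in an entropy structure. Identify $Y=(S,I)\in X$ with $(\mu,I)$, where
\[
\mu=(1+S(\xi))\,\delta_{S(\xi)}(\mathrm ds)\dd\xi
\]
is a measure on $\T^d\times[0,\infty]$ of mass at most $1+N$. Let $K$ be the weak$^*$ closure of $X$. It is compact and metrizable, and its points record both oscillations and concentrations.

If $k(\xi,s,I,a)/(1+s)$ is continuous up to $s=\infty$, then $\int k(\xi,S(\xi),I,a)\dd\xi$ extends continuously to $K\times A$. If $h$ is continuous up to $s=\infty$, then so is $(1+s)^{-1}\int_0^sh\dd r$, and it is bounded by $\|h\|_\infty$. By (G) and \eqref{eq:L}, the map $(p,q)\mapsto(E,L_E)$ is therefore bounded and linear from $\cP\times C^1([0,N])$ to $C(K)\times C(K\times A)$.

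Call $p$ \emph{regular} if it is smooth and does not depend on $s$ for large $s$. By truncation and mollification, the entropies with regular $p$ are dense among all entropies. Every regular $p$ is the difference of two nondecreasing ones. The functions
\[
(1+s)^{-1}\Big(k(\xi)+\int_0^sp(\xi,r)\dd r\Big),\qquad k\in C(\T^d),\quad p\text{ regular},
\]
are dense in $C(\T^d\times[0,\infty])$, and the term with $k$ has the same integral against every $\mu$ occurring in $K$. Hence the entropies separate the points of $K$.

For $0<\eps<1$ let $\rho_\eps$ be the multiple of $\big(\eps^2+\sum_i\sin^2(\pi\xi_i)\big)^{-d}$ with integral $1$. This is an even approximate identity on $\T^d$. With $|\xi|$ the distance to $0$ in $\T^d$, it satisfies
\begin{equation}\label{eq:rho}
(\eps+|\xi|)\,|\nabla\rho_\eps(\xi)|\le C\rho_\eps(\xi).
\end{equation}
Let $j=j_\eps$ be smooth, even and convex, with $j(r)=|r|$ for $|r|\ge\eps^2$. Then $|r|\le j(r)\le|r|+\eps^2$ and $|j'|\le1$. For $Y=(S,I)$ and $\bar Y=(\bar S,\bar I)$ in $X$, define
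\[
D_\eps(Y,\bar Y)=\iint\rho_\eps(\xi-\zeta)\,j\big(S(\xi)-\bar S(\zeta)\big)\dd\xi\dd\zeta+j(I-\bar I).
\]
As $\eps\to0$, this tends to $\|S-\bar S\|_1+|I-\bar I|$.

The kernels $j(s-\bar s)/((1+s)(1+\bar s))$ and $j'(s-\bar s)/(1+\bar s)$ are continuous on $[0,\infty]^2$. Therefore $D_\eps$ extends to a continuous symmetric function on $K\times K$. For $\bar Y=(\bar\mu,\bar I)\in K$, the function $D_\eps(\cdot,\bar Y)$ is the entropy with
\[
p(\xi,s)=\int\rho_\eps(\xi-\zeta)\frac{j'(s-\bar s)}{1+\bar s}\dd\bar\mu(\zeta,\bar s),\qquad q=j(\cdot-\bar I)+\text{const}.
\]
The pair $(p,q)$ depends continuously on $\bar Y$. So the production $\Lambda_\eps(Y,\bar Y,a)$ of this entropy at $(Y,a)$ is continuous on $K\times K\times A$.

\begin{lemma}\label{lm:doubling}
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $C$, independent of $\eps$, and $\omega_\eps\to0$ such that, on $K\times K\times A$,
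\[
\Lambda_\eps(Y,\bar Y,a)+\Lambda_\eps(\bar Y,Y,a)\le CD_\eps(Y,\bar Y)+\omega_\eps .
\]
\item If $Y,\bar Y\in K$ and $D_\eps(Y,\bar Y)\to0$, then $Y=\bar Y\in X$.
\item The topology induced on $X$ by $K$ is that of $L^1\times\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By continuity we may take $Y,\bar Y\in X$. Write $s=S(\xi)$, $\bar s=\bar S(\zeta)$, $\rho=\rho_\eps(\xi-\zeta)$, and omit $a$.

For fixed $\zeta$, the function $\int_0^{\bar s}\dv_\xi\big(\rho\,j'(r-\bar s)c(\xi,r)\big)\dd r$ has integral zero in $\xi$. Subtracting it in \eqref{eq:L}, we find that the flux part of $\Lambda_\eps(Y,\bar Y)$ is the double integral of
\[
\nabla\rho\cdot\int_{\bar s}^sj'(r-\bar s)c(\xi,r)\dd r+\rho\int_{\bar s}^sj'(r-\bar s)\dv_\xi c(\xi,r)\dd r-\rho\,j'(s-\bar s)(\dv_\xi g)(\xi,s).
\]
Let $J$ be the interval between $s$ and $\bar s$. The first inner integral equals $\int_Jc(\xi,r)\dd r+O(\eps^2)$, and the second is $O(|s-\bar s|)$. In $\Lambda_\eps(\bar Y,Y)$ the two points are exchanged, which changes the signs of $\nabla\rho$ and of $j'(s-\bar s)$. The sum of the two integrands is thus at most
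\[
|\nabla\rho|\Big(\int_J|c(\xi,r)-c(\zeta,r)|\dd r+C\eps^2\Big)+C\rho|s-\bar s|+\rho\,\big|(\dv_\xi g)(\xi,s)-(\dv_\xi g)(\zeta,\bar s)\big| .
\]
Let $\omega$ be a bounded modulus of continuity in $\xi$ of $f$ and $\dv_\xi c$. Since $c$ is Lipschitz in $\xi$, \eqref{eq:rho} bounds the last display by
\[
C\rho\big(|s-\bar s|+\eps+\omega(|\xi-\zeta|)\,s\big).
\]
The source terms contribute
\[
-\rho\,j'(s-\bar s)\big[(f(\xi)+\alpha(I))s-(f(\zeta)+\alpha(\bar I))\bar s\big]\le C\rho\big(|s-\bar s|+(\omega(|\xi-\zeta|)+|I-\bar I|)\,s\big).
\]
The ODE terms contribute at most $C|I-\bar I|+C|\int S-\int\bar S|\le CD_\eps$. Integrating and using $\int S\le N$ proves (i), with $\omega_\eps=C\eps+CN\int\rho_\eps(\xi)\omega(|\xi|)\dd\xi$.

(ii) Put
\[
T_\eps(\xi)=\int\rho_\eps(\xi-\zeta)\frac{\bar s}{1+\bar s}\dd\bar\mu(\zeta,\bar s).
\]
Then $(T_\eps,\bar I)\in X$, and $T_\eps$ depends continuously on $\bar Y$ in the uniform norm. If $Y,\bar Y\in X$, then $T_\eps=\rho_\eps*\bar S$ and
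\begin{equation}\label{eq:T}
\|S-T_\eps\|_1+|I-\bar I|\le D_\eps(Y,\bar Y).
\end{equation}
Entropies are Lipschitz on $X$. Therefore
\[
\|T_\eps-T_\delta\|_1\le D_\eps(Y,\bar Y)+D_\delta(Y,\bar Y),\qquad |E(Y)-E(T_\eps,\bar I)|\le C_ED_\eps(Y,\bar Y).
\]
By density, these two inequalities hold on $K\times K$.

If $D_\eps(Y,\bar Y)\to0$, it follows that $T_\eps$ converges in $L^1$ to some $S$, and that $Y=(S,\bar I)\in X$. By symmetry $\bar Y\in X$. Then $T_\eps=\rho_\eps*\bar S\to\bar S$, so $Y=\bar Y$.

(iii) Convergence in $L^1\times\R$ implies convergence of all entropies, and hence convergence in $K$. Conversely, let $Y_n\to Y$ in $K$ with $Y_n,Y\in X$. Then \eqref{eq:T} gives $\limsup\|S_n-S\|_1\le2D_\eps(Y,Y)$ for every $\eps$, and the right-hand side tends to $0$.
\end{proof}

\begin{proposition}\label{pr:W}
Under \textup{($\alpha$), (F), (G)}, property \textup{(W)} holds. In particular, for every datum in $X$ and every relaxed control there is a unique entropy solution.
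\end{proposition}

\begin{proof}
\textbf{Uniqueness.} Let $Y$ and $\bar Y$ be generalized solutions with the same control $\nu$ and the same datum $Y_o\in X$. Take a partition $(t_k)$ of $[0,t]$. On $[t_k,t_{k+1}]$, apply \eqref{eq:ent} to $Y$ with the entropy $D_\eps(\cdot,\bar Y(t_{k+1}))$, and to $\bar Y$ with the entropy $D_\eps(\cdot,Y(t_k))$. The sum telescopes:
\[
D_\eps(Y(t),\bar Y(t))-D_\eps(Y_o,Y_o)\le\sum_k\int_{t_k}^{t_{k+1}}\!\!\int_A\big[\Lambda_\eps(Y(\sigma),\bar Y(t_{k+1}),a)+\Lambda_\eps(\bar Y(\sigma),Y(t_k),a)\big]\nu_\sigma(\mathrm da)\dd\sigma .
\]
Both curves are continuous a.e., so we may let the mesh tend to $0$ by dominated convergence. Lemma~\ref{lm:doubling}(i) and Gronwall's lemma then give
\begin{equation}\label{eq:gron}
D_\eps(Y(t),\bar Y(t))\le e^{Ct}\big(D_\eps(Y_o,Y_o)+t\omega_\eps\big).
\end{equation}
The right-hand side tends to $0$ with $\eps$. By Lemma~\ref{lm:doubling}(ii), $Y(t)=\bar Y(t)\in X$.

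\textbf{Continuity.} Estimate \eqref{eq:gron} with $\bar Y=Y$ passes to the one-sided limits $Y(t\pm)$, which therefore lie in $X$. Linear entropies satisfy \eqref{eq:ent} with equality, so they are continuous along $Y$. Since they separate the points of $X$, we get $Y(t\pm)=Y(t)$.

\textbf{Existence.} Choose ordinary controls $a^n\to\nu$ that are constant on the intervals of a partition $(t_k^n)$ of mesh at most $1/n$. On each interval, replace $f(\cdot,a^n)$ by a smooth $f_n\ge0$. Replace $c(\cdot,\cdot,a^n)$ by a regular $c_n$, with flux $g_n=\int_0^sc_n$. Make both errors at most $1/n$, in the uniform norm and in the norm of $\cP$ respectively. Starting from $(\min\{S_o,n\},I_o)$, solve successively on these intervals
\[
\partial_tS+\dv[g_n(\xi,S)]=-\big(f_n+\alpha(I(t_k^n))\big)S,\qquad \dot I=\alpha(I(t^n_k))\int S\dd\xi-\beta I .
\]
The first equation has smooth coefficients, bounded speed and lower-order terms of linear growth. By Kruzhkov's theorem \cite{Kru} it has a bounded entropy solution, continuous in time with values in $L^1$. This solution is nonnegative because $0$ is a solution. Moreover $I\ge0$ and $\int S+I$ is nonincreasing, so the resulting curve $Y_n$ stays in $X$.

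For regular nondecreasing $p$,
\[
\int_0^sp(\xi,r)\dd r=p(\xi,0)\,s+\int_0^\infty\partial_rp(\xi,r)\,(s-r)^+\dd r .
\]
So Kruzhkov's inequalities give \eqref{eq:ent} for the approximate system. Since $|I(t)-I(t_k^n)|\le C/n$ on the $k$-th interval, the approximate production differs from $L_E$ by $O(1/n)$. Lemma~\ref{lm:compact} now yields a generalized solution with datum $Y_o$ and control $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Combine Theorem~\ref{th:abstract}, Lemma~\ref{lm:doubling}(iii) and Proposition~\ref{pr:W}.
\end{proof}

\subsection{The value of the game}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Assume (a). Let $E$ be an entropy with regular $p$, and let $S$ be smooth. By \eqref{eq:Lsmooth}, the function $(L_E+\ell)(Y,\cdot)$ differs by a constant from the function in (a) associated with $\xi\mapsto p(\xi,S(\xi))$. So its minimax and its maximin agree. By density and continuity, the same holds for all entropies and all $Y\in X$.

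At a fixed $Y$, the function $L_\Phi(Y,\cdot)$ is the production of the entropy $\sum_i\partial_i\chi\,E_i$, with the coefficients frozen at $Y$. Thus $\lH(Y,\Phi)=\uH(Y,\Phi)$. Adding $k(Y)$ to $\ell$ does not affect this equality, and Theorem~\ref{th:abstract} gives (b).

Now suppose that (a) fails at $Y_o$ and $p$. Put $E(Y)=\int pS\dd\xi$ and
\[
h^-=\max_{u_2}\min_{u_1}(L_E+\ell),\qquad h^+=\min_{u_1}\max_{u_2}(L_E+\ell),\qquad k=\theta E-h^- .
\]
These functions are bounded and continuous, with $h^+\ge h^-$ and $h^+(Y_o)>h^-(Y_o)$. As $E$ is linear, $\frac{\mathrm d}{\mathrm dt}E(Y)=L_E$ along every solution. The payoff for the running cost $\ell+k$ is therefore
\[
E(Y_o)+\int_0^\infty e^{-\theta t}\,\tilde\ell(Y(t),a(t))\dd t,\qquad \tilde\ell=L_E+\ell-h^- .
\]
Fix $\tau>0$. On $[i\tau,(i+1)\tau)$, the first player can use a finite-valued Borel response to $u_2(t)$ that keeps $\tilde\ell(Y(i\tau),a(t))\le\tau$. Likewise, the second player can use a response to $u_1(t)$ that keeps $\tilde\ell(Y(i\tau),a(t))\ge(h^+-h^-)(Y(i\tau))-\tau$.

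Let $\tau\to0$ and use the compactness of the set of solutions with datum $Y_o$. This gives $V(Y_o)\le E(Y_o)$ and
\[
U(Y_o)\ge E(Y_o)+\inf_{a(\cdot)}\int_0^\infty e^{-\theta t}(h^+-h^-)(Y(t))\dd t .
\]
The infimum is positive, because all solutions stay near $Y_o$ for a common positive time. So (b) fails.
\end{proof}

\subsection{The Burgers equation}

\begin{proof}[Proof of Proposition~\ref{pr:burgers}]
If $\Sigma$ is a primitive of $S$, a primitive of $P_tS$ is given by the Hopf--Lax formula
\[
\Sigma_t(\xi)=\min_{\zeta\in\R}\Big\{\Sigma(\zeta)+\frac{(\xi-\zeta)^2}{2t}\Big\}.
\]
It shows that $P_t$ is a contraction for the norm $m\le\|\cdot\|_2$, and that $m(P_tS)\le\min\{m(S),1/(8t)\}$. Hence $V$ and $\ell$ are Lipschitz for $m$, and $V(S)<\ell(S)$ when $S\neq0$.

We also use the classical facts that $P_tS$ is a weak solution, is continuous in $L^2$, and has nonincreasing $L^2$ norm. By the definition of $V$,
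\begin{equation}\label{eq:dV}
V(P_tS)-V(S)=t(V-\ell)(S)+o(t).
\end{equation}

\textbf{Sense (A).} Let $S\in H^1\cap\mathbf H$ and $b=-S\partial_\xi S$. Since $S$ is continuous, $\Sigma_t=\Sigma-tS^2/2+o(t)$ uniformly, that is, $m(P_tS-S-tb)=o(t)$. Since $S$ vanishes at the extrema of $\Sigma$, we also have $m(S+tb)=m(S)+o(t)$. Together with \eqref{eq:dV}, this shows that for $W\in\{V,\ell\}$ and every smooth $v\in\mathbf H$,
\[
\big|W(S+tv)-W(S)-t(W-\ell)(S)\big|\le t\|v-b\|_2+o(t).
\]
At a local extremum of $W-\varphi$, compare $S$ with $S+tv$. Letting $t\to0^+$ and then $v\to b$ in $L^2$ gives the required inequality.

\textbf{Sense (B).} We have $\Phi(P_tS)\le\Phi(S)+tL_\Phi(S)+o(t)$. Together with \eqref{eq:dV}, this shows that $V$ is a solution. Together with $\ell(P_tS)\le\ell(S)$, it shows that $\ell$ is a supersolution. It remains to prove that $L_\Phi(S)\ge0$ at a local maximum $S$ of $\ell-\Phi$.

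Choose a proper arc $J=(z,y)$ with $\int_JS=m(S)$. Then $S$ is a local maximum of the differentiable function $T\mapsto\arctan\int_JT-\Phi(T)$. Put
\[
\kappa=\frac1{1+m(S)^2},\qquad \lambda=\gamma'(\|S\|_2^2),\qquad \psi=\nabla\varphi(S)+\kappa|J|\in C^1(\T).
\]
The first-order condition reads
\begin{equation}\label{eq:EL}
\kappa\mathbf 1_J=\psi+2\lambda S .
\end{equation}
As $\psi$ is continuous, $\lambda>0$. So $S$ is piecewise $C^1$, with an upward jump of size $\delta=\kappa/(2\lambda)$ at $z$ and a downward jump of the same size at $y$. Write $S^\pm=S(y\pm)$.

We now move the jump at $y$. Set $T_h=S+\delta\mathbf 1_{(y,y+h)}-\delta h$ for small $h>0$, and $T_h=S-\delta\mathbf 1_{(y+h,y)}-\delta h$ for small $h<0$. Then $T_h\in\mathbf H$ and $T_h\to S$. For both signs of $h$,
\begin{align*}
\ell(T_h)-\ell(S)&\ge\arctan\int_z^{y+h}T_h-\ell(S)=\kappa\big(S^--\delta|J|\big)h+o(h),\\
\Phi(T_h)-\Phi(S)&=\big(\delta\psi(y)-\delta\kappa|J|+\lambda\delta(S^-+S^+)\big)h+o(h).
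\end{align*}
By maximality the two coefficients of $h$ are equal. From \eqref{eq:EL}, $\delta\psi(y)=-\kappa S^+$, and $\lambda\delta=\kappa/2$. Hence $S^-+S^+=0$, that is, $S(y\mp)=\pm\delta/2$. In the same way $S(z\pm)=\pm\delta/2$.

Thus on each of the two arcs bounded by $z$ and $y$, the function $S$ has the same limit at both ends. On these arcs $\partial_\xi\psi=-2\lambda\partial_\xi S$ by \eqref{eq:EL}. Therefore
\[
L_\Phi(S)=-\frac\lambda3\int_{\T\setminus\{z,y\}}\partial_\xi(S^3)\dd\xi=0 ,
\]
which completes the proof.
\end{proof}

In the last computation, the energy dissipated by the shock at $y$ is exactly the energy produced by the inadmissible jump at $z$. The global $L^2$ norm cannot detect this exchange. This is why the entropies in Definition~\ref{def:visc} are allowed to depend on $\xi$.

\end{document}
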